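\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\M}{\mathrm{M}}

\begin{document}

\title{An exact inequality of type Sason, Dzhaparidze and van Zanten\\ for independent symmetric summands at high lattice levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fan, Grama and Liu extended Sason's exponential inequality to conditionally symmetric martingales with unbounded differences. They bounded the probability of reaching a level $x$ while
$\M_k^y=\sum_{i\le k}\big(\E(\xi_i^2\one_{\{|\xi_i|\le y\}}|\mathcal F_{i-1})+\xi_i^2\one_{\{|\xi_i|>y\}}\big)$
is at most $v^2$. We find the exact supremum of this probability over independent symmetric summands when $x/y$ is an integer and $x\ge K\max\{v,y\}$, where $K$ is an absolute constant which we do not compute. It equals the probability that a continuous-time simple random walk reaches $x/y$ by time $v^2/y^2$. No moment or boundedness condition is needed. In this range the exponential bound is improved by a factor of order $\max\{v/x,\sqrt{y/x}\}$, and no further improvement is possible. We also show that conditionally symmetric martingales exceed the new bound whenever $x/y$ is an integer.
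\end{abstract}

\noindent\textbf{Keywords:} Sason's inequality; exact tail bounds; symmetrized Poisson law; maximal inequalities; conditionally symmetric martingales.

\smallskip
\noindent\textbf{AMS Subject Classification:} 60E15; 60G50; 60G42.

\section{Introduction}

A tail inequality for a class of random sums is final only when its right-hand side is the supremum of its left-hand side over the class. Exponential inequalities often have the correct exponent, but they rarely have this stronger property.

Let $(\xi_i,\mathcal F_i)_{i=1,\dots,n}$ be martingale differences, with partial sums $S_k$ and quadratic characteristic $\langle S\rangle_k$. For bounded differences, Freedman \cite{Fr} estimated the probability that $S_k\ge x$ and $\langle S\rangle_k\le v^2$ for some $k$. Sason \cite{Sa} showed that if the differences are conditionally symmetric and $|\xi_i|\le y$, this probability is at most
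\begin{equation}\label{B0}
B_0(x,y,v)=\exp\Big\{-\lambda\frac xy+(\cosh\lambda-1)\frac{v^2}{y^2}\Big\},
\qquad\text{where }\ \sinh\lambda=\frac{xy}{v^2}.
\end{equation}
For independent summands, bounds of this hyperbolic type go back to Prokhorov \cite{Pr}.

Dzhaparidze and van Zanten \cite{DZ} removed the boundedness assumption from Freedman's inequality by adding the squares of the large jumps to $\langle S\rangle_k$. Fan, Grama and Liu \cite[Theorem 2.3]{FGL} did the same for Sason's inequality. With
\[
\M_k^y=\sum_{i=1}^k\Big(\E(\xi_i^2\one_{\{|\xi_i|\le y\}}|\mathcal F_{i-1})+\xi_i^2\one_{\{|\xi_i|>y\}}\Big),
\]
they proved that all conditionally symmetric differences satisfy
\begin{equation}\label{FGL}
\PP\big(S_k\ge x\text{ and }\M_k^y\le v^2\text{ for some }k\in[1,n]\big)\le B_0(x,y,v).
\end{equation}
The limiting case $y=0$ is de la Pe\~na's inequality \cite{dlP}. Following Sason, they noted that Chernoff's method can give nothing better, as is seen from i.i.d.\ variables with
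\begin{equation}\label{three}
\PP(\xi_i=y)=\PP(\xi_i=-y)=\frac{v^2}{2ny^2},\qquad \PP(\xi_i=0)=1-\frac{v^2}{ny^2},
\end{equation}
as $n\to\infty$. See \cite[Corollary 2.5]{FGL2} for a version with fixed $n$. This leaves open whether the variables \eqref{three} are also extremal for the probability itself.

The refinements of exponential bounds that we know do not answer this question. Talagrand \cite{Ta} restored the missing factor in Hoeffding's inequalities. Bentkus \cite{Be} compared martingale tails with binomial tails, at the cost of a factor $e^2/2$. For weighted Rademacher sums, Bentkus and Dzindzalieta \cite{BD} found the best constant $3.178\ldots$ in the comparison with the normal tail, and Pinelis \cite{Pi} obtained a factor $1+O(1/x)$. Exact suprema are more delicate, and natural guesses can be false \cite{Pi2}.

The closest exact results prescribe the number of summands in place of the variance. Under the condition $|\xi_i|\le1$, Dzindzalieta, Ju\v{s}kevi\v{c}ius and \v{S}ileikis \cite{DJS} found the largest tail of a sum of $n$ independent symmetric variables. Dzindzalieta \cite{Dz} showed that the simple random walk maximizes the probability of reaching an integer level in $n$ steps, even among martingales.

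We solve the problem with a variance constraint at high lattice levels. Theorem \ref{main} shows that for independent symmetric summands, if $L=x/y$ is an integer and $x\ge K\max\{v,y\}$, then the best possible right-hand side in \eqref{FGL} is
\begin{equation}\label{Bstar}
B_*(x,y,v)=e^{-\theta}\Big(I_L(\theta)+2\sum_{j>L}I_j(\theta)\Big),\qquad\theta=\frac{v^2}{y^2}.
\end{equation}
Here $K$ is an absolute constant and $I_j$ is the modified Bessel function. The ratio $xy/v^2$ is unrestricted, so both the normal and the Poisson ranges are covered. In contrast with \cite{Dz}, the bound does not extend to martingales: by Theorem \ref{mart} it fails for them at every lattice level.

The main difficulty is that no additive error can be tolerated. We smooth the sum by a random variable built from the laws of the summands. The error of the resulting Fourier approximation is then a small fraction of what the same summands lose in Chernoff's bound. L\'evy's reflection argument and exponential tilting are classical ingredients. The smoothing is similar in spirit to the zero-bias transformation \cite{GR}, and our treatment of large jumps refines the exponential supermartingale behind \eqref{FGL}.

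Section 2 states the results and Section 3 applies them to bounded summands. Sections 4 and 5 contain the proofs.

\section{Main results}

Let $(W_s)_{s\ge0}$ start at $0$ and make jumps $+1$ and $-1$, each at rate $1/2$. Then $\E e^{zW_s}=e^{s(\cosh z-1)}$ and $\PP(W_s=j)=e^{-s}I_{|j|}(s)$. For an integer $L\ge1$, the reflection principle gives
\[
F_L(\theta):=\PP\Big(\max_{s\le\theta}W_s\ge L\Big)=\PP(W_\theta\ge L)+\PP(W_\theta>L).
\]
Thus $B_*(x,y,v)=F_{x/y}(v^2/y^2)$. For independent summands we use the natural filtration, so the conditional expectations in $\M_k^y$ are ordinary expectations.

\begin{theorem}\label{main}
There is an absolute constant $K\in\mathbb N$ with the following property. Let $x,y,v>0$ be such that $x/y$ is an integer and $x\ge K\max\{v,y\}$. Then, for all $n$ and all independent symmetric random variables $\xi_1,\dots,\xi_n$,
\begin{equation}\label{exact}
\PP\big(S_k\ge x\text{ and }\M_k^y\le v^2\text{ for some }k\in[1,n]\big)\le B_*(x,y,v).
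\end{equation}
For each such $(x,y,v)$, the supremum of the left-hand side over $n$ and the summands equals $B_*(x,y,v)$. Moreover, as $\min\{x/y,x/v\}\to\infty$ with $x/y$ an integer,
\begin{equation}\label{ratio}
\frac{B_*(x,y,v)}{B_0(x,y,v)}=(1+o(1))\,\frac{y\coth(\lambda/2)}{v\sqrt{2\pi\cosh\lambda}}
\asymp\max\Big\{\frac vx,\sqrt{\frac yx}\Big\},
\end{equation}
where $\lambda$ is as in \eqref{B0}.
\end{theorem}

The truncation level $y$ is a free parameter, so for a given $x\ge Kv$ one may take $y=x/L$ with any integer $L\ge K$. As $L\to\infty$, the bound $B_0$ tends to de la Pe\~na's bound $e^{-x^2/(2v^2)}$, while $B_*$ tends to $2(1-\Phi(x/v))$, where $\Phi$ is the standard normal distribution function.

Neither lower bound on $x$ can be dropped. If $x=y\ge v$, a single variable with the law \eqref{three} reaches $x$ with probability $\theta/2$, whereas
\begin{equation}\label{F1}
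F_1(\theta)\le1-e^{-\theta/2}<\theta/2 .
\end{equation}
Here $x/v$ can be arbitrarily large. Next, six Rademacher variables with $x=v^2=6$ give the probability $2^{-6}=0.0156\ldots$ for every $y$. Since $2(1-\Phi(\sqrt6))=0.0143\ldots$, inequality \eqref{exact} fails for them when $x/y$ is large. In particular $K>\sqrt6$. We have not computed an admissible value of $K$, and we do not determine the exact supremum when $x/y$ is not an integer.

The next result shows that independence cannot be weakened to conditional symmetry. Let $B_{\rm mart}(x,y,v)$ be the supremum of $\PP(\max_{k\le n}S_k\ge x)$ over all $n$ and all conditionally symmetric martingales with $|\xi_i|\le y$ and $\langle S\rangle_n\le v^2$. For these, $\M_k^y=\langle S\rangle_k$.

\begin{theorem}\label{mart}
If $x,y,v>0$ and $x/y$ is an integer, then $B_{\rm mart}(x,y,v)>B_*(x,y,v)$. If $xy/v^2=\sinh\lambda$ is fixed and $x/y\to\infty$ through the integers, then
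\[
\liminf\frac{B_{\rm mart}(x,y,v)}{B_*(x,y,v)}\ge1+\frac{\gamma e^{-\gamma}}5,\qquad\gamma=\cosh\lambda-1 .
\]
\end{theorem}

\section{Application to bounded summands}

For bounded summands, the freedom in the choice of $y$ gives information at non-lattice levels as well.

\begin{theorem}\label{bounded}
Let $a,v>0$ and $x\ge K\max\{v,a\}$. Let $\Pi(x,a,v)$ be the supremum of $\PP(\max_{k\le n}S_k\ge x)$ over all $n$ and all independent symmetric variables with $|\xi_i|\le a$ and $\sum_i\E\xi_i^2\le v^2$. Then
\[
B_*\Big(x,\frac{x}{\lceil x/a\rceil},v\Big)\le\Pi(x,a,v)\le B_*\Big(x,\frac{x}{\lfloor x/a\rfloor},v\Big).
\]
In particular, $\Pi(x,a,v)=B_*(x,a,v)$ if $x/a$ is an integer.
\end{theorem}

\noindent\emph{Proof of Theorem \ref{bounded}.}
Take $y=x/\lfloor x/a\rfloor$. Then $y\ge a$ and $x/y\ge K$, so $\M_k^y\le v^2$ for all $k$ and \eqref{exact} gives the upper bound. For the lower bound take the variables \eqref{three} with $y=x/\lceil x/a\rceil\le a$. By reflection and the Poisson limit theorem,
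\begin{equation}\label{sharp}
\PP\Big(\max_{k\le n}S_k\ge x\Big)=\PP(S_n\ge x)+\PP(S_n>x)\longrightarrow B_*(x,y,v)\qquad(n\to\infty)
\end{equation}
whenever $x/y$ is an integer. \hfill$\square$

\section{Proof of Theorem \ref{main}}

After division by $y$ we may assume that $y=1$, $x=L$ and $v^2=\theta$. The letters $c$ and $C$ denote positive absolute constants which may change from line to line. The constants implicit in $O(\cdot)$ and $\asymp$ are absolute too.

In the first three lemmas $\lambda>0$ is arbitrary. Put
\[
\gamma=\cosh\lambda-1,\qquad\ell=\min\{\lambda,1\},\qquad J(s)=e^{\lambda L-s}F_L(s/\gamma).
\]
For real $t$, write
\[
z=\lambda+\ii t,\qquad r=\frac{|t|}{\ell},\qquad\psi(t)=\frac{\cosh z-\cosh\lambda}{\gamma}.
\]
Then $|z|\le\lambda(1+r)$. Since $\gamma^{-1}\cosh\lambda\asymp\ell^{-2}$ and $\gamma^{-1}\sinh\lambda=\coth(\lambda/2)\asymp\ell^{-1}$,
\begin{equation}\label{psi}
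|\psi(t)|\le C(r+r^2),\qquad\operatorname{Re}\psi(t)\le-cr^2\qquad(|t|\le\pi).
\end{equation}

Define the nonnegative function
\[
b(a)=\begin{cases}\gamma a^2+1-\cosh\lambda a,&0\le a\le1,\\ \lambda^4a^4\cosh\lambda a,&a>1.\end{cases}
\]
To a bounded symmetric random variable $\eta$ we attach the parameters
\begin{equation}\label{par}
m=\E e^{\lambda\eta},\qquad\mu=1-\frac1m,\qquad\nu=\frac{1-m^{-2}}{2m},\qquad d=\mu^2+\frac{\E b(|\eta|)}m,
\end{equation}
and the tilted characteristic function $\chi(t)=\E e^{z\eta}/m$. As $\nu=\mu(1-\mu)(1-\mu/2)$, we have
\begin{equation}\label{munu}
0\le\nu\le\mu,\qquad\mu-\nu\le\tfrac32\mu^2 .
\end{equation}
The first lemma shows that $d$ controls the distance between $\eta$ and an increment of $W$.

\begin{lemma}\label{L1}
Let $|t|\le\pi$, let $j\ge1$ be an integer and let $u=j/\lambda$. Then
\begin{align}
\big|\chi(t)-e^{\nu\psi(t)}\big|+\Big|\frac{\chi(t)^2-1}{2m}-\nu\psi(t)\Big|&\le Cd\,(r+r^4),\label{E1}\\
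|\chi(t\pm2\pi j)-\chi(t)|&\le Cd\,\ell^{-2}u(1+u),\label{E2}\\
|\chi(t+2\pi j)-\chi(t-2\pi j)|&\le Cd\,\ell^{-2}u(1+r).\label{E3}
\end{align}
\end{lemma}

\noindent\emph{Proof.}
Let $p_k(w)=w^{2k}/(2k)!$ and
\[
\Gamma_a(w)=a^2(\cosh w-1)-(\cosh aw-1)=\sum_{k\ge2}(a^2-a^{2k})p_k(w).
\]
Direct substitution gives
\begin{equation}\label{ident}
\chi(t)-1-\mu\psi(t)=\frac1m\E\Big(\Gamma_{|\eta|}(\lambda)\psi(t)-\Gamma_{|\eta|}(z)+\Gamma_{|\eta|}(\lambda)\Big).
\end{equation}
We claim that
\begin{equation}\label{Gam}
|\Gamma_a(\lambda)|\le b(a),\qquad|\Gamma_a'(z)|\le C\ell^{-1}(1+r)^3b(a).
\end{equation}

Let $a\le1$. Then $\Gamma_a(\lambda)=b(a)$ and the series has nonnegative coefficients. On $(0,\infty)$ we have $p_2'(s)=4p_2(s)/s$, and for $k\ge3$,
\[
p_k'\le2\sqrt{p_{k-1}p_k}\le p_{k-1}+p_k,\qquad a^2-a^{2k}\le2(a^2-a^{2k-2}).
\]
Hence $\Gamma_a'(s)\le(3+4/s)\Gamma_a(s)$. Integrating this from $\lambda$ to $|z|\le\lambda+\pi$, we get
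\[
|\Gamma_a'(z)|\le\Gamma_a'(|z|)\le\Big(3+\frac4{|z|}\Big)e^{3\pi}\Big(\frac{|z|}\lambda\Big)^4b(a).
\]
This gives \eqref{Gam}, because $(3|z|+4)/\lambda\le C/\ell$. If $a>1$, then $|\Gamma_a^{(4)}(w)|\le2\lambda^{-4}b(a)$ for $0\le\operatorname{Re}w\le\lambda$, and \eqref{Gam} follows from Taylor's formula at $0$.

By \eqref{psi}, \eqref{ident} and \eqref{Gam}, $\chi=1+\mu\psi+O(d(r+r^4))$. We may replace $\mu$ by $\nu$ here, by \eqref{munu}. Since $|e^w-1-w|\le|w|^2/2$ for $\operatorname{Re}w\le0$, the first term of \eqref{E1} is bounded as claimed. For the second term, use in addition $|\chi^2-e^{2\nu\psi}|\le2|\chi-e^{\nu\psi}|$ and $1/m=1-\mu$.

For the remaining estimates, note that
\[
\cosh(a(z\pm2\pi\ii j))=\cosh(az)\cos(2\pi ja)\pm\ii\sinh(az)\sin(2\pi ja).
\]
Put $P_1=|\cosh az|(1-\cos2\pi ja)$ and $P_2=|\sinh az\,\sin2\pi ja|$. Since $r\le\pi/\ell\le\pi(1+u)$, it suffices to prove
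\begin{equation}\label{P12}
P_1\le C\ell^{-2}u(1+u)b(a),\qquad P_2\le C\ell^{-2}u(1+r)b(a).
\end{equation}
We use $|\cosh az|\le\cosh\lambda a$ and $|\sinh az|\le\min\{1,a|z|\}\cosh\lambda a$.

Suppose that $a\le\min\{1,1/\lambda\}$. Then $b(a)\ge\lambda^4a^2(1-a)/24$, and the distance from $ja$ to $\mathbb Z$ is at most $2ja(1-a)$. Therefore
\[
P_1\le Cj^2\lambda^{-4}b(a),\qquad P_2\le Cj|z|\lambda^{-4}b(a),
\]
which implies \eqref{P12}. For $a>1$ the same two bounds follow at once from the definition of $b$.

Finally let $1/\lambda<a\le1$. Since $a^2-a^{2k}\ge k(1-a)a^{2k-1}$ for $k\ge2$,
\[
b(a)\ge\tfrac12\lambda(1-a)(\sinh\lambda a-\lambda a)\ge c\lambda(1-a)\cosh\lambda a .
\]
Both $P_1$ and $P_2$ are at most $2\pi j(1-a)\cosh\lambda a\le Cu\,b(a)$. \hfill$\square$

\medskip
The next lemma is the core of the proof. Its error term is linear in $D$, uniformly in $\lambda$.

\begin{lemma}\label{L2}
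Let $\eta_1,\dots,\eta_n$ be independent, bounded and symmetric, with parameters $m_k,\mu_k,\nu_k,d_k$ given by \eqref{par}. Put $V=\sum_k\nu_k$ and $D=\sum_kd_k$. If $V\ge1$, then
\[
\PP\Big(\max_{k\le n}(\eta_1+\dots+\eta_k)\ge L\Big)\le e^{-\lambda L}\Big(\prod_km_k\Big)\Big(J(V)+\frac{CD}V\Big).
\]
\end{lemma}

\noindent\emph{Proof.}
Doob's inequality bounds the probability by $e^{-\lambda L}\prod m_k$. So we may assume that $D\le c_0V$, where $c_0=\min\{2/3,\,c_1^2/\pi^2,\,c_2/2\}$ and the absolute constants $c_1,c_2$ are chosen below.

\smallskip
\emph{Step 1. Smoothing.} Let $\chi_k$ be the tilted characteristic function of $\eta_k$, and put
\[
A(t)=\sum_k\frac{\chi_k(t)^2-1}{2m_k},\qquad f=A\prod_k\chi_k,\qquad f_0=V\psi e^{V\psi},
\]
\[
G(t)=g(z),\qquad g(z)=\frac{2\lambda^2}{z(z^2-\lambda^2)}=\frac1{z-\lambda}+\frac1{z+\lambda}-\frac2z .
\]
Let $\eta_k'$ be an independent copy of $\eta_k$. The identity
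\[
\int_{-a}^a\sinh\big(\lambda(a-|s|)\big)e^{ws}\,ds=2\lambda\,\frac{\cosh aw-\cosh a\lambda}{w^2-\lambda^2}
\]
at $w=0$ shows that
\[
s\longmapsto\frac\lambda{4V}\sum_km_k^{-3}\,\E\sinh\big(\lambda(|\eta_k+\eta_k'|-|s|)^+\big)
\]
is a symmetric probability density. Let $U$ have this density and be independent of the $\eta_k$. The same identity at $w=z$ gives $\E e^{zU}=\lambda^2A(t)/(V(z^2-\lambda^2))$.

After the first passage over $L$, the sum of $U$ and the remaining steps is conditionally symmetric. Hence the probability in the lemma is at most
\[
2\,\PP\Big(\sum_k\eta_k+U\ge L\Big)=e^{-\lambda L}\Big(\prod_km_k\Big)\frac1{2\pi V}\int_{\mathbb R}G(t)f(t)e^{-\ii tL}\,dt .
\]
The equality is Laplace inversion. It is valid because the tail function is continuous and the integral converges absolutely.

Now apply the same inversion to $W_{V/\gamma}+U_0$, where $U_0$ is independent of $W$ and has density $\frac{\lambda}{2\gamma}\sinh(\lambda(1-|s|)^+)$. Since $|U_0|<1$ and $L$ is an integer, $2\PP(W_{V/\gamma}+U_0\ge L)=F_L(V/\gamma)$. Therefore
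\[
J(V)=\frac1{2\pi V}\int_{\mathbb R}G(t)f_0(t)e^{-\ii tL}\,dt ,
\]
and it remains to prove that
\begin{equation}\label{goal}
\Big|\int_{\mathbb R}G(t)\big(f(t)-f_0(t)\big)e^{-\ii tL}\,dt\Big|\le CD .
\end{equation}

\emph{Step 2. Pointwise bounds.} Put $q_k=1-|\chi_k|^2$ and $Q=\sum_kq_k$, so that $|\prod\chi_k|\le e^{-Q/2}$. Under the tilted law of $\eta_k$, the variable $e^{-\lambda\eta_k}$ has mean $1/m_k$ and variance $1-m_k^{-2}\le2\mu_k$, while $e^{\ii t\eta_k}$ has mean $\chi_k$ and variance $q_k$. The mean of their product is real, by symmetry. The Cauchy--Schwarz inequality for their covariance thus gives $|\operatorname{Im}\chi_k|\le m_k\sqrt{2\mu_kq_k}$.

We also have $|\chi_k^2-1|\le q_k+2|\operatorname{Im}\chi_k|$, and $\sum\mu_k\le2V$ by \eqref{munu}. Consequently, on the whole line,
\begin{equation}\label{mod}
|A|\le Q+2\sqrt{VQ},\qquad|f|\le C\sqrt V\,e^{-Q/3}.
\end{equation}

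If complex numbers $w_k$ satisfy $|w_k|\le1$ and $\Delta:=\sum_k|\chi_k(t)-w_k|\le1$, then
\begin{equation}\label{prod}
\Big|\prod_k\chi_k(t)-\prod_kw_k\Big|\le e^{3/2}\Delta\,e^{-Q(t)/2}.
\end{equation}
Indeed, change one factor at a time. At each stage the sum of $1-|\cdot|^2$ over the other factors is at least $Q(t)-2\Delta-1$.

For real $t,t'$, let $\Delta=\sum_k|\chi_k(t)-\chi_k(t')|$ and $Q_*=\min\{Q(t),Q(t')\}$. Then $|A(t)-A(t')|\le\Delta$. Using \eqref{mod}, and \eqref{prod} when $\Delta\le1$, we obtain
\begin{equation}\label{lip}
|Q(t)-Q(t')|\le2\Delta,\qquad|f(t)-f(t')|\le C\sqrt V\min\{1,\Delta\}\,e^{-Q_*/3}.
\end{equation}

\emph{Step 3. Integral bounds.} We have $2q_k(t)=\E^*|1-e^{\ii t(\eta_k-\eta_k')}|^2$, where under $\E^*$ the two copies are independent with the tilted law. Hence $\sqrt Q$ is even and subadditive.

By \eqref{psi} and \eqref{E1}, $Q(t)\ge cVr^2-CD(r+r^4)$ for $|t|\le\pi$. Put
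\[
r_0=\min\big\{\pi/\ell,\ c_1\sqrt{V/D}\big\}\ge\pi .
\]
If $c_1$ is small enough, then
\begin{equation}\label{Qlow}
Q(t)\ge cVr^2\qquad(r\le r_0).
\end{equation}
For $r\ge1/2$ this follows from the preceding bound. For $0<r<1/2$, use $Q(t)\ge p^{-2}Q(pt)$ with an integer $p$ such that $1/2\le pr\le1$.

Let $I$ be any closed interval of length at most $\ell r_0$, and let $t_0$ minimize $Q$ on $I$. For $t\in I$ we have $4Q(t)\ge Q(t-t_0)\ge cV(t-t_0)^2/\ell^2$. Therefore
\begin{equation}\label{int}
\sqrt V\int_Ie^{-Q/4}\,dt\le C\ell,\qquad\int_I(|f|+|f_0|)\,dt\le C\ell .
\end{equation}
For $f_0$ we used \eqref{psi} and periodicity.

For $r\le r_0$, write
\[
f-f_0=(A-V\psi)\prod_k\chi_k+V\psi\Big(\prod_k\chi_k-\prod_ke^{\nu_k\psi}\Big).
\]
Estimate the last difference by \eqref{prod} if $\sum|\chi_k-e^{\nu_k\psi}|\le1$, and by the sum of the two moduli otherwise. With \eqref{psi}, \eqref{E1} and \eqref{Qlow}, this gives
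\[
|f-f_0|\le CD(r+r^4)(1+Vr+Vr^2)e^{-cVr^2}.
\]
Since $V\ge1$, it follows that
\begin{equation}\label{central}
\int_{|t|\le\ell r_0}\frac{|f(t)-f_0(t)|}{|t|}\,dt\le CD .
\end{equation}

Note that
\begin{equation}\label{G}
|G(t)|\le\frac{2\lambda^2}{|t|(\lambda^2+t^2)} .
\end{equation}
Suppose that $r_0<\pi/\ell$. Then $\ell=\lambda<1$ and $r_0=c_1\sqrt{V/D}$. By \eqref{int} and \eqref{G}, the part $|t|\ge\lambda r_0$ of the integral in \eqref{goal} is at most
\[
C\sum_{p\ge1}\frac{\lambda^3}{(p\lambda r_0)^3}\le Cr_0^{-2}\le CD .
\]
Together with \eqref{central}, this proves \eqref{goal} in this case.

\smallskip
\emph{Step 4. The case $r_0=\pi/\ell$.} Now \eqref{Qlow} holds on $[-\pi,\pi]$, and \eqref{int} holds for all intervals of length $2\pi$. For $j\ge1$ write $G_\pm,f_\pm,Q_\pm$ for the values at $t\pm2\pi j$, and put $u=j/\lambda$. The functions $f_0$ and $e^{-\ii tL}$ are $2\pi$-periodic, so the integral in \eqref{goal} equals
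\[
\int_{-\pi}^{\pi}\Big(\widetilde G\,(f-f_0)+\sum_{j\ge1}T_j\Big)e^{-\ii tL}\,dt,
\]
where $\widetilde G(t)=\sum_{j\in\mathbb Z}G(t+2\pi j)$ and
\[
T_j=G_+(f_+-f)+G_-(f_--f)=G_+(f_+-f_-)+(G_++G_-)(f_--f).
\]
The partial fraction expansion of $\coth$ gives
\[
2\widetilde G=\coth\frac{z-\lambda}2+\coth\frac{z+\lambda}2-2\coth\frac z2 .
\]
Each $\coth$ here has modulus at most $1/|\sin(t/2)|$. So the term with $\widetilde G$ is $O(D)$, by \eqref{central}.

The function $g$ is odd and $|g'(w)|\le6\lambda^2|\operatorname{Im}w|^{-4}$. Hence
\[
|G_++G_-|=|g(2\pi\ii j+z)-g(2\pi\ii j-z)|\le C\lambda^2|z|j^{-4}.
\]
Combining this with \eqref{G}, we get
\begin{equation}\label{Gpm}
|G_\pm|\le\frac{C}{\lambda u(1+u)^2},\qquad|G_++G_-|\le\frac{C(1+r)}{\lambda u(1+u)^3}.
\end{equation}

Apply \eqref{lip} to the points $t$ and $t-2\pi j$. By \eqref{Qlow}, $cr^2\le Q_*+2\Delta$, and so $(1+r)\min\{1,\Delta\}\le C(1+\sqrt{Q_*})\Delta$. Thus \eqref{E2} and \eqref{int} yield
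\begin{equation}\label{even}
\int_{-\pi}^\pi(1+r)|f_--f|\,dt\le C\ell^{-1}u(1+u)D .
\end{equation}

Next consider those $j$ for which $u(1+u)D\le c_2V$. For them,
\begin{equation}\label{Qpm}
\max\{Q_+,Q_-\}\ge cVr^2\qquad(|t|\le\pi).
\end{equation}
For $|t|\le\pi/2$ this follows from $Q(2t)\le4\max\{Q_+,Q_-\}$ and \eqref{Qlow}. For $|t|>\pi/2$ it follows from \eqref{Qlow} and the bound $Q_\pm\ge Q(t)-Cc_2V\ell^{-2}$ given by \eqref{E2}, provided $c_2$ is small enough.

Apply \eqref{lip} to the points $t\pm2\pi j$, and put $\omega=\ell^{-2}uD$. By \eqref{E3}, $\Delta\le C\omega(1+r)$. If $\omega\le1$, then \eqref{Qpm} gives $cr^2\le Q_*+C(1+r)$, and hence $r\le C(1+\sqrt{Q_*})$. It follows that
\[
\min\{1,\Delta\}\le C\omega(1+\sqrt{Q_*}),
\]
and this is trivially true for $\omega>1$ as well. By \eqref{int},
\begin{equation}\label{odd}
\int_{-\pi}^\pi|f_+-f_-|\,dt\le C\ell^{-1}uD .
\end{equation}
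By \eqref{Gpm}, \eqref{even} and \eqref{odd}, the sum of $\int_{-\pi}^\pi|T_j|\,dt$ over these $j$ is at most
\[
\frac{CD}{\lambda\ell}\sum_{j\ge1}\frac1{(1+j/\lambda)^2}\le\frac{CD}{\lambda\ell}\min\{\lambda,2\lambda^2\}\le CD .
\]

The remaining $j$ satisfy $u>1$, because $D\le c_2V/2$. Hence they satisfy $j^2>c_2\lambda^2V/(2D)$. By \eqref{int} and \eqref{G}, $\int_{-\pi}^\pi|T_j|\,dt\le C\lambda^2j^{-3}$, and the sum over these $j$ is at most $CD/V$. This proves \eqref{goal}. \hfill$\square$

\medskip
We shall apply Lemma \ref{L2} conditionally on the sizes of the large jumps. The next lemma controls the effect of this conditioning on a single summand.

\begin{lemma}\label{L3}
Let $\xi$ be symmetric, and put $a=|\xi|\one_{\{|\xi|>1\}}$ and $\tau=\E(\xi^2\one_{\{|\xi|\le1\}})+a^2$. Let $m,\mu,\nu,d$ be the parameters \eqref{par} of the conditional law of $\xi$ given $a$. Set
\[
X=me^{-\gamma\tau},\qquad Z=\nu-\gamma\tau,\qquad\delta=1-\E X .
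\]
Then $\delta\ge0$ and $|\E(XZ)|+\E(XZ^2)+\E(Xd)\le C\delta$.
\end{lemma}

\noindent\emph{Proof.}
Put $s=\gamma\E(\xi^2\one_{\{|\xi|\le1\}})$, $w=\gamma a^2$ and $Y=e^sX=me^{-w}$.

On $\{a>0\}$ we have $0\le\mu\le w$ and $Y\le\phi(w):=e^{-w}\cosh\sqrt{2w}$, because $\lambda^2\le2\gamma$. The function $\phi$ is less than $1$ on $(0,\infty)$, satisfies $1-\phi(w)\sim w^2/3$ at $0$, and decays exponentially. This bounds the first two terms in
\begin{equation}\label{big}
Yw^2+\min\{1,w^2\}+Y(w-\mu)\le C(1-Y)\qquad\text{on }\{a>0\}.
\end{equation}
The third term is at most $Yw^2$ if $w\ge1$. If $w<1$, it equals $(1-Y)(1-w)+e^{-w}-1+w\le1-Y+w^2/2$. So \eqref{big} holds.

Let $\beta_0=\E(b(|\xi|);a=0)\in[0,s]$ and $\beta_1=\E(1-Y;a>0)\in[0,1]$. Then
\[
\E(Y\mu;a=0)=\E(m-1;a=0)=s-\beta_0,\qquad\E Y=1+s-\beta_0-\beta_1 .
\]
Therefore
\[
\delta':=e^s\delta\ge s^2/2+s^3/6+\beta_0+\beta_1\ge0 .
\]
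It remains to bound $|\E(YZ)|$, $\E(YZ^2)$ and $\E(Yd)$ by $C\delta'$.

We first show that $\E(Y\mu^2)\le C\delta'$. The contribution of $\{a>0\}$ is at most $C\beta_1$, by \eqref{big}. On $\{a=0\}$, $\mu$ is a constant $\mu_0\le\min\{1,\gamma\}$, and the contribution is at most $s\mu_0\le s^2+\mu_0^2$. If $\PP(a=0)\ge1/2$, then $\mu_0\le2s$. Otherwise \eqref{big} gives $\beta_1\ge c\min\{1,\gamma^2\}\ge c\mu_0^2$. This proves the claim.

Using the claim, \eqref{big} and $\lambda^4a^4\le4w^2$, we get
\[
\E(Yd)\le\E(Y\mu^2)+\beta_0+4\E(Yw^2)\le C\delta',\qquad
\E(YZ^2)\le3\E\big(Y(\mu^2+s^2+w^2)\big)\le C\delta'.
\]
Finally,
\[
\E(YZ)=-\E\big(Y(\mu-\nu)\big)-\E\big(Y(w-\mu);a>0\big)-\beta_0-s^2+s(\beta_0+\beta_1).
\]
Every term is $O(\delta')$, by \eqref{munu}, \eqref{big} and $s(\beta_0+\beta_1)\le2s^2+\beta_1$. \hfill$\square$

\medskip
From now on $\lambda$ is given by $\theta\sinh\lambda=L$, as in \eqref{B0}. Put
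\begin{equation}\label{N}
N=\gamma\theta=\sqrt{L^2+\theta^2}-\theta\asymp\min\{L,L^2/\theta\}.
\end{equation}
Then $B_0=e^{N-\lambda L}$ and $B_*=B_0J(N)$.

\begin{lemma}\label{L4}
For $s\ge1$ we have $|J'(s)|\le Cs^{-1}$ and $|J''(s)|\le Cs^{-3/2}$. As $N\to\infty$, uniformly in $\lambda$,
\[
J(N)=(1+o(1))\frac{\coth(\lambda/2)}{\sqrt{2\pi\theta\cosh\lambda}}\asymp N^{-1/2}.
\]
\end{lemma}

\noindent\emph{Proof.}
Summing the inversion formulas for $\PP(W_{s/\gamma}=j)$, $j\ge L$, with weights $1,2,2,\dots$, we obtain
\[
J(s)=\frac1{2\pi}\int_{-\pi}^\pi\coth(z/2)\,e^{s\psi(t)-\ii tL}\,dt .
\]
Since $|\coth(z/2)|\le\coth(\lambda/2)\le C/\ell$, the bounds on the derivatives follow from \eqref{psi}.

Let $\Sigma^2=\theta\cosh\lambda$. Then $\Sigma^2\ge\max\{L,N\}$, $\Sigma^2\ell^2\asymp N$, and
\[
N\psi(t)-\ii tL=-\Sigma^2(1-\cos t)+\ii L(\sin t-t).
\]
Substitute $t=w/\Sigma$. For fixed $w$ this exponent tends to $-w^2/2$, and its real part is at most $-cw^2$ on the range of integration. The logarithmic derivative of $\coth(z/2)$ has modulus $1/|\sinh z|\le1/\ell$, so $\coth(z/2)/\coth(\lambda/2)\to1$. Dominated convergence, along any sequence of parameters with $N\to\infty$, completes the proof. \hfill$\square$

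\medskip
\noindent\emph{Proof of Theorem \ref{main}.}
Relation \eqref{ratio} follows from Lemma \ref{L4} and \eqref{N}. The variables \eqref{three} satisfy $\M_n^y=v^2$, so \eqref{sharp} shows that the supremum is at least $B_*$. By \eqref{N}, it remains to prove \eqref{exact} when $N$ exceeds an absolute constant.

We first modify the sequence so that it spends exactly the budget $\theta$. Let $\sigma_k^2=\E(\xi_k^2\one_{\{|\xi_k|\le1\}})$, $n'=n+\lceil\theta\rceil$ and $R_0=\theta$. Given $R_{k-1}$, define $\eta_k$ as follows.
\begin{itemize}
\item For $k\le n$, put $\eta_k=\xi_k$ if $\sigma_k^2+\xi_k^2\one_{\{|\xi_k|>1\}}\le R_{k-1}$, and $\eta_k=0$ otherwise.
\item For $n<k\le n'$, use new independent randomness to let $\eta_k$ equal $1$ and $-1$ with probability $\frac12\min\{1,R_{k-1}\}$ each, and $0$ otherwise.
\end{itemize}
Then set
\[
a_k=|\eta_k|\one_{\{|\eta_k|>1\}},\qquad\mathcal G_k=\sigma(a_1,\dots,a_k),
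\]
\[
\tau_k=\E(\eta_k^2\one_{\{|\eta_k|\le1\}}|\mathcal G_{k-1})+a_k^2,\qquad R_k=R_{k-1}-\tau_k .
\]
Each $R_k$ is nonnegative and $\mathcal G_k$-measurable, and $\sum_{k\le n'}\tau_k=\theta$. If $\M_k^1\le\theta$, then $\eta_i=\xi_i$ for all $i\le k$, by induction. Thus the event in \eqref{exact} is contained in
\[
\mathcal E=\Big\{\max_{k\le n'}(\eta_1+\dots+\eta_k)\ge L\Big\}.
\]

The law of $\eta_k$ given the whole past is symmetric and depends only on $a_1,\dots,a_{k-1}$. Hence, given $\mathcal G_{n'}$, the $\eta_k$ are independent, bounded and symmetric, and the conditional law of $\eta_k$ is its law given $\mathcal G_k$. Let $m_k,\nu_k,d_k$ be the parameters of this law, and put
\[
X_k=m_ke^{-\gamma\tau_k},\quad Z_k=\nu_k-\gamma\tau_k,\quad
\overline X_k=\prod_{i\le k}X_i,\quad\overline Z_k=\sum_{i\le k}Z_i,\quad D_k=\sum_{i\le k}d_i .
\]
These variables are bounded and $\mathcal G_k$-measurable. Moreover
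\[
e^{-\lambda L}\prod_{k\le n'}m_k=B_0\overline X_{n'},\qquad V=\sum_{k\le n'}\nu_k=N+\overline Z_{n'} .
\]

Let $\kappa=J'(N)/J(N)$ and $\varepsilon=C_1N^{-1/2}$, and define
\[
H(\zeta,D)=1+\kappa\zeta+\varepsilon\zeta^2+\varepsilon D\qquad(\zeta\in\mathbb R,\ D\ge0).
\]
By Lemma \ref{L4}, $|\kappa|\le\varepsilon$ if the absolute constant $C_1$ is large. We claim that, for $C_1$ large and then $N$ large,
\begin{equation}\label{cond}
\PP(\mathcal E\,|\,\mathcal G_{n'})\le B_*\,\overline X_{n'}\,H(\overline Z_{n'},D_{n'}).
\end{equation}
Write $\zeta=\overline Z_{n'}$ and $D=D_{n'}$. If $|\zeta|\le N/2$, then Taylor's formula and Lemma \ref{L4} give
\[
\frac{J(V)+CD/V}{J(N)}\le1+\kappa\zeta+\frac{C\zeta^2}N+\frac{CD}{\sqrt N}\le H(\zeta,D),
\]
so \eqref{cond} follows from Lemma \ref{L2}. If $|\zeta|>N/2$, then $H(\zeta,D)\ge\varepsilon(\zeta^2-|\zeta|)\ge1/J(N)$. In that case \eqref{cond} follows from Doob's bound $B_0\overline X_{n'}$.

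Finally, apply Lemma \ref{L3} to the law of $\eta_k$ given $\mathcal G_{k-1}$, and write $\delta_k=1-\E(X_k|\mathcal G_{k-1})\ge0$. For all $\zeta\in\mathbb R$ and $D\ge0$,
\begin{align*}
&\E\big(X_kH(\zeta+Z_k,D+d_k)\,\big|\,\mathcal G_{k-1}\big)\\
&\qquad=(1-\delta_k)H(\zeta,D)+\E\Big(X_k\big((\kappa+2\varepsilon\zeta)Z_k+\varepsilon Z_k^2+\varepsilon d_k\big)\,\Big|\,\mathcal G_{k-1}\Big)\\
&\qquad\le H(\zeta,D)-\delta_k\big(1+\varepsilon(\zeta^2-C|\zeta|-C)\big).
\end{align*}
The factor multiplying $\delta_k$ is nonnegative for every $\zeta$ once $\varepsilon$ is small, that is, once $N$ is large. Hence $\overline X_kH(\overline Z_k,D_k)$ is a supermartingale starting at $1$. Taking expectations in \eqref{cond} gives $\PP(\mathcal E)\le B_*$. \hfill$\square$

\section{Proof of Theorem \ref{mart}}

Again let $y=1$, $x=L$ and $v^2=\theta$. Fix $h\in(0,1]$ with $h<\theta$, and let $n\ge\theta$. We construct a martingale with $2n$ steps in $\{-1,0,1\}$.

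The first $n$ steps are independent and symmetric, with variance $(\theta-h)/n$ each. If after them the walk is at $L-1$ and has not visited $L$, it makes one symmetric step of variance $h$ and then stays put. Otherwise it makes $n$ further independent symmetric steps of variance $h/n$ each. This martingale is conditionally symmetric and $\langle S\rangle_{2n}=\theta$.

Letting $n\to\infty$ and using the Poisson limit theorem for the numbers of nonzero steps, we obtain
\begin{equation}\label{gain}
B_{\rm mart}\ge F_L(\theta)+\rho\,\big(h/2-F_1(h)\big),\qquad
\rho=\PP\Big(\max_{s\le\theta-h}W_s<L,\ W_{\theta-h}=L-1\Big)>0 .
\end{equation}
The first assertion now follows from \eqref{F1}.

For the second, take $h=1$. The walk $W$ first reaches $L$ by a jump of rate $1/2$ from $L-1$, so $\rho=2F_L'(\theta-1)$. With $\lambda$ fixed and $L\to\infty$, the definition of $J$ and Lemma \ref{L4} give
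\[
\frac{F_L'(\theta-1)}{F_L(\theta)}=\gamma e^{-\gamma}\,\frac{J(N-\gamma)+J'(N-\gamma)}{J(N)}\longrightarrow\gamma e^{-\gamma}.
\]
Since $1-2F_1(1)\ge2e^{-1/2}-1>1/5$ by \eqref{F1}, inequality \eqref{gain} completes the proof. \hfill$\square$

\end{document}
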